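\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand\IEEEkeywordsname{Keywords}

\begin{document}

\title{Exact One-Shot Rates and Constant-Order Blocklength Bounds for Rate-Distortion-Classification Coding of Bernoulli Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider operational rate-distortion-classification (RDC) coding with common randomness. For a Bernoulli source under Hamming distortion, with a label obtained through a binary symmetric channel, we find the one-shot RDC function exactly, for every budget on the entropy of the shared seed. The closed form of Nguyen, Nguyen and Bose turns out to describe a classifier that also sees the seed, and is in general unattainable without it. We then pass to blocks of length $n$. If the label crossover probability lies in $(0,1/2)$ and the asymptotic rate $R$ lies strictly between zero and the source entropy, the least total rate is $nR+\frac12\log(2\pi nV)+c_n$ nats, with $V$ explicit. Under a non-lattice condition, $-1-o(1)\le c_n\le-\gamma+o(1)$, where $\gamma$ is Euler's constant. This window is $0.61$ bit for the whole block, and the lattice case has an explicit wider window. The bounds extend to all finite alphabets and labels at operating points whose Lagrangian has an essentially unique minimizer that is positive and invertible. For the Bernoulli model they also cover one encoder serving a family of operating points that has a most demanding member. The exact behavior of $c_n$ inside the window is left open.
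\end{abstract}

\begin{IEEEkeywords}
Lossy compression, rate-distortion-classification tradeoff, finite blocklength, universal encoder representations, Bernoulli sources.
\end{IEEEkeywords}

\section{Introduction}
Rate-distortion theory measures a reconstruction by its distance from the source. When the reconstruction is meant for a viewer or an inference algorithm, further requirements arise. Blau and Michaeli~\cite{BM} added a constraint on its distribution. The rate-distortion-classification (RDC) problem instead bounds the entropy of a hidden label given the reconstruction. Wang \emph{et al.}~\cite{Wang} solved its single-letter version for a Bernoulli source with a binary symmetric label.

One may also ask a single encoder to serve many requirements through different decoders. Such universal representations were introduced for perception constraints by Zhang \emph{et al.}~\cite{Zhang}, studied for binary sources by Qian \emph{et al.}~\cite{Qian}, and adapted to classification in~\cite{NamITW}. Nguyen, Nguyen and Bose~\cite{NNB} then treated the operational Bernoulli RDC problem with common randomness. Their central result is a piecewise linear formula for the one-shot rate. They compare it with the asymptotic rate, and they bound the asymptotic cost of universality by two optimization problems.

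Between these two extremes lies the rate at blocklength $n$. Without classification, its excess over the asymptotic rate has been studied at order $\log n$ in~\cite{ZYW}. Fan~\cite{Fan} recently determined the coefficient of $\log n$ under average distortion, by a converse with an unspecified additive constant. Flamich \emph{et al.}~\cite{FHAL} showed that an $n$-letter quantity, the functional information, gives the cost of simulating a channel to within one nat. The best explicit achievability bound we know of is due to Li~\cite[Cor.~9]{Li}. It simulates $n$ uses of a test channel with
\begin{equation}\label{eq:Li}
nI+\tfrac12\log\bigl(2\pi e(nV+\pi^2/6)\bigr)-\gamma
\end{equation}
nats, where $I$ is the mutual information and $V$ is the mean conditional variance of the information density.

In this paper, we first solve the one-shot Bernoulli problem for arbitrary labels. For the symmetric label we obtain a closed form, which corrects~\cite[Thm.~2]{NNB}, and we extend it to a limited seed. We then bound the $n$-letter RDC function up to the constant term, at the regular operating points defined in Section~\ref{sec:block}. These include all points of the Bernoulli model with a noisy, informative label and a rate strictly between zero and the source entropy. Our upper bound improves~\eqref{eq:Li} by half a nat asymptotically. Our lower bound is within $1-\gamma$ nat of it in the non-lattice case. Finally, we apply these results to universal encoders.

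\section{RDC Tradeoff with Common Randomness}

\subsection{Problem Formulation}
Logarithms are natural, $h$ is the binary entropy function, $h^{-1}$ takes values in $[0,\frac12]$, and $a*b=a(1-b)+b(1-a)$.

Let $(X_t,S_{1,t},\dots,S_{K,t})$, $t\ge1$, be i.i.d.\ on finite alphabets. The source letter has a law $P$ of full support on $\mathcal X$, with $|\mathcal X|\ge2$. Reconstructions also lie in $\mathcal X$, and $\Delta$ is a finite distortion measure. A \emph{scheme} consists of a seed $U$ independent of the source and labels, an encoder $p_{Z|X^n,U}$ with discrete output, and a decoder $p_{\hat X^n|Z,U}$. It \emph{meets} $(D,C)$, where $C=(C_1,\dots,C_K)$, if
\begin{align}
\frac1n\sum_{t=1}^n\E\,\Delta(X_t,\hat X_t)&\le D,\label{eq:dist}\\
\frac1n\sum_{t=1}^nH(S_{k,t}|\hat X_t)&\le C_k,\qquad 1\le k\le K.\label{eq:class}
\end{align}

\begin{definition}[\textbf{Operational RDC Function}]
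For a non-empty set $\Theta$ of pairs $(D,C)$, let $R_n(\Theta)$ be the infimum of $\frac1nH(Z|U)$ over seeds and encoders such that each pair in $\Theta$ is met by some decoder. For a single pair we write $R_n(D,C)$.
\end{definition}

Thus $R_1$ is the one-shot function $R^*$ of~\cite{NNB}, and $\inf_nR_n$ is their asymptotic function $R^{(\infty)}$.

For a channel $T$ on $\mathcal X$, let $(X,Y)\sim P\times T$ and put $I(T)=I(X;Y)$, $d(T)=\E\Delta(X,Y)$ and $H_k(T)=H(S_k|Y)$. Let $\mathcal T(D,C)$ be the set of channels with $d(T)\le D$ and $H_k(T)\le C_k$ for all $k$. A pair is \emph{feasible} if this set is non-empty.

\subsection{RDC/DRC Functions for Bernoulli Sources}
Let $X\sim\mathrm{Bern}(q)$ with $0<q\le\frac12$. For a binary channel put $\tau(T)=|T(1|1)-T(1|0)|$. The first result reduces the one-shot problem to this total variation distance. It builds on the binary one-shot analysis in~\cite{Qian}.

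\begin{theorem}\label{thm:one}
For any labels, any distortion measure and any set $\Theta$ of feasible pairs,
\[
R_1(\Theta)=h(q)\sup_{(D,C)\in\Theta}\ \min_{T\in\mathcal T(D,C)}\tau(T).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

The \emph{symmetric model} is that of~\cite{NNB}. It has Hamming distortion and one label $S=X\oplus N$, where $N\sim\mathrm{Bern}(\epsilon)$ is independent of $X$ and $0\le\epsilon<\frac12$. A pair is feasible exactly when $D\ge0$ and $C\ge h(\epsilon)$. For $0\le d\le q$ define
\[
\Gamma(d)=(q-d)h(\epsilon)+(1-q+d)\,h\Bigl(\epsilon*\frac{d}{1-q+d}\Bigr).
\]
We will see that $\Gamma$ is strictly increasing and strictly concave, and runs from $h(\epsilon)$ to $H(S)$. Set $\Gamma^{-1}(C)=q$ for $C\ge H(S)$.

\begin{theorem}\label{thm:closed}
In the symmetric model, let $(D,C)$ be feasible and let $a=1-\min\{D,\Gamma^{-1}(C)\}/q$. Then
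\begin{equation}\label{eq:closed}
R_1(D,C)=a\,h(q).
\end{equation}
If the seed must be discrete with $H(U)\le R_c$, the least rate is
\begin{equation}\label{eq:limited}
\min\ \bigl\{p_1h(q)+p_2h(qx)\bigr\},
\end{equation}
taken over $x\in[0,1]$ and probability vectors $(p_0,p_1,p_2)$ of entropy at most $R_c$ with $p_1+p_2x\ge a$. This equals $h(qa)$ for $R_c=0$, and $a\,h(q)$ for $R_c\ge h(a)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

Solving~\eqref{eq:closed} for $D$ gives the distortion-rate-classification (DRC) function.

\begin{corollary}
In the symmetric model with an unrestricted seed, let $d_R=q(1-R/h(q))^+$. At one-shot rate $R\ge0$ the least distortion is $d_R$ if $C\ge\Gamma(d_R)$. For smaller $C$, no scheme of rate $R$ satisfies the classification constraint.
\end{corollary}

The formula of~\cite[Thm.~2]{NNB} is~\eqref{eq:closed} with $\Gamma$ replaced by its chord. The difference arises because the proof there evaluates the constraint as an average over seed values. That average is $H(S|\hat X,U)$, whereas the problem prescribes $H(S|\hat X)$. By strict concavity of $\Gamma$, the formula is strictly below the true rate whenever $h(\epsilon)<C<H(S)$ and $D>\Gamma^{-1}(C)$. For example, with $q=0.3$, $\epsilon=0.2$, $C=0.8$ bit and $D\ge0.1$, it gives $0.590$ bit, while the true rate is $0.664$ bit.

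\section{RDC Function at Finite Blocklength}\label{sec:block}
We now allow any finite alphabet and any labels. The map $T\mapsto H_k(T)$ is concave, so \eqref{eq:class} is not a convex constraint, and a scheme may use different channels in different coordinates. The next definition isolates the points where this does not help to first order.

\begin{definition}[\textbf{Regular Operating Point}]\label{def:reg}
A pair $(D,C)$ is \emph{regular} with test channel $T\in\mathcal T(D,C)$ if the following hold.
\begin{enumerate}
\item The matrix $T$ is invertible and has positive entries.
\item There are $\alpha,\beta_1,\dots,\beta_K\ge0$ such that
\[
L(T')=I(T')+\alpha\bigl(d(T')-D\bigr)+\sum_k\beta_k\bigl(H_k(T')-C_k\bigr)
\]
satisfies $L(T')\ge I(T)$ for all channels $T'$, with equality only if $T'$ is $T$ up to a permutation of the outputs.
\end{enumerate}
\end{definition}

Let $Q$ be the output law of $T$ and $W(x|y)$ the backward channel. Define
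\[
\imath_T(x;y)=\log\frac{W(x|y)}{P(x)},\qquad V=\E\Var\bigl[\imath_T(X;Y)\,|\,Y\bigr].
\]
No column of $T$ is constant, since $T$ is invertible and already maps the all-ones vector to itself. Hence each conditional variance above is positive.

Let $\eta$ be the largest positive number such that all differences $\imath_T(x;y)-\imath_T(x';y)$ lie in $\eta\mathbb Z$. If there is none, set $\eta=0$; this is the \emph{non-lattice} case. Put
\[
\kappa=1+\log\Bigl(\frac\eta2\coth\frac\eta2\Bigr),\qquad\text{with }\kappa=1\text{ for }\eta=0 .
\]

\begin{theorem}\label{thm:block}
Let $(D,C)$ be regular with test channel $T$. Then $R^{(\infty)}(D,C)=I(T)$, and
\begin{equation}\label{eq:exp}
nR_n(D,C)=nI(T)+\tfrac12\log(2\pi nV)+c_n,
\end{equation}
where
\begin{equation}\label{eq:window}
-\kappa\le\liminf_{n\to\infty}c_n\le\limsup_{n\to\infty}c_n\le-\gamma .
\end{equation}
The upper bound is achieved by schemes in which every pair $(X_t,\hat X_t)$ has law exactly $P\times T$.
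\end{theorem}
\begin{proof}
The upper bound is proved in Appendix~\ref{app:ach} and the lower bound in Appendix~\ref{app:conv}.
\end{proof}

The gain over~\eqref{eq:Li} comes from matching only the per-letter laws. Simulating the product channel spreads the codeword lengths over a Gaussian range, and pays the entropy of that Gaussian. We concentrate the lengths at its mode, which saves half a nat. On its own this would serve atypical source types poorly, so we widen the distribution of codeword types to compensate exactly.

As an example, under Hamming distortion every source with $0<D<(|\mathcal X|-1)\min_xP(x)$ is regular, provided the usual rate-distortion test channel meets the label constraints (Appendix~\ref{app:bern}). In the symmetric model we can also treat a binding label constraint. For a feasible pair let
\[
\delta(D,C)=\min\Bigl\{D,\ \frac{h^{-1}(\min\{C,\log2\})-\epsilon}{1-2\epsilon}\Bigr\}.
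\]

\begin{theorem}\label{thm:bern}
In the symmetric model, let $0<\epsilon<\frac12$ and $0<\delta=\delta(D,C)<q$. Put $\lambda=\log\frac{1-\delta}{\delta}$ and $\mu=\log\frac{1-q}{q}$. Then \eqref{eq:exp} and \eqref{eq:window} hold with
\begin{align*}
I(T)&=h(q)-h(\delta),\\
V&=\delta(1-\delta)\Bigl(\lambda^2+\mu^2-2\lambda\mu\,\frac{1-2q}{1-2\delta}\Bigr).
\end{align*}
If $\mu/\lambda$ is irrational, then $\kappa=1$. Otherwise $\eta$ is the positive generator of $(\lambda-\mu)\mathbb Z+(\lambda+\mu)\mathbb Z$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bern}.
\end{proof}

The first-order term is the formula of Wang \emph{et al.}~\cite{Wang}. For each $q<\frac12$ and all but countably many $\delta$, the theorem locates the total rate of a long block within $1-\gamma$ nat, or $0.61$ bit. For $q=\frac12$ we have $\eta=\lambda$.

\section{Universal Encoder Representation}
We finally consider what is lost when one encoder must serve every pair in $\Theta$.

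\begin{definition}[\textbf{Rate Penalty}]
The penalty at blocklength $n$ is
\[
\Delta_n(\Theta)=R_n(\Theta)-\sup_{(D,C)\in\Theta}R_n(D,C).
\]
\end{definition}

\begin{theorem}\label{thm:univ}
Let $X$ be Bernoulli and let $\Theta$ be a set of feasible pairs.
\begin{enumerate}
\item For any labels and distortion measure, $\Delta_1(\Theta)=0$.
\item In the symmetric model with $0<\epsilon<\frac12$, suppose that $\delta(D,C)$ attains its minimum $\delta$ over $\Theta$, and that $0<\delta<q$. Then $R_n(\Theta)$ obeys the bounds of Theorem~\ref{thm:bern} for this $\delta$, and
\[
0\le n\Delta_n(\Theta)\le\kappa-\gamma+o(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is immediate from Theorem~\ref{thm:one}. For the second, the test channel with parameter $\delta$ has distortion $\delta$ and label entropy $h(\epsilon*\delta)$, so it lies in $\mathcal T(D,C)$ for every pair in $\Theta$. The scheme of Theorem~\ref{thm:block} therefore serves all of $\Theta$. The lower bound at a minimizing pair applies to both $R_n(\Theta)$ and $\sup_\Theta R_n(D,C)$.
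\end{proof}

In particular, take $\Theta(R)=\{(D,C):R^{(\infty)}(D,C)\le R\}$ with $0<R<h(q)$, in the setting of the second claim. Then $R^{(\infty)}(\Theta(R))=R$, which is the quantity bounded in~\cite[Thm.~6]{NNB}. This first-order statement can also be read from~\cite{Wang}. Theorem~\ref{thm:univ} adds that the penalty for an entire block stays bounded, with an explicit constant.

\section{Conclusion}
We determined the one-shot RDC function of a Bernoulli source, with a closed form and a limited-seed version in the symmetric model. At regular operating points we bounded the $n$-letter function up to its constant term, within $1-\gamma$ nat in the non-lattice case, and we carried the Bernoulli bounds over to universal encoders. We have not determined whether $c_n$ converges, or where it lies within~\eqref{eq:window}. Non-regular points, such as a noiseless label whose constraint is the only binding one, are not covered by the blocklength results.

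\appendix

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}
Let $a$ be the supremum in the statement.

\textbf{Lower bound.} Given $U=u$, let $\tau_u$ be the total variation distance between the laws of $Z$ under $X=0$ and $X=1$. Choose a set $B$ of messages with $\Pr(B|1,u)-\Pr(B|0,u)=\tau_u$. Then $\Pr(B|u)\ge q\tau_u$ and $\Pr(B^c|u)\ge(1-q)\tau_u\ge q\tau_u$. Hence
\begin{equation}\label{eq:tv}
H(Z|U=u)\ge h(q\tau_u)\ge\tau_uh(q),
\end{equation}
where the last step uses concavity. Since $U$ is independent of $X$, data processing for total variation shows that every decoder induces a channel $T$ with $\tau(T)\le\E\tau_U$. So $\E\tau_U\ge a$ and $H(Z|U)\ge a\,h(q)$.

\textbf{Upper bound.} With probability $a$ the seed tells the encoder to send $X$. Otherwise it sends a constant. The rate is $a\,h(q)$.

Let $\tau(T)\le a$. The measure $\min\{T(\cdot|0),T(\cdot|1)\}$ has mass $1-\tau(T)\ge1-a$, so it dominates $(1-a)\nu$ for some probability law $\nu$. The decoder samples from $\nu$ when nothing is revealed, and from $[T(\cdot|x)-(1-a)\nu]/a$ when it learns $X=x$. This induces $T$. Every pair in $\Theta$ admits such a $T$. \qed

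\subsection{Proof of Theorem \ref{thm:closed}}\label{app:closed}
Put $\phi(p)=h(\epsilon*p)-h(\epsilon)$ and $\Phi(s,t)=(s+t)\phi\bigl(\frac{s}{s+t}\bigr)$, so that $\Gamma(d)=h(\epsilon)+\Phi(d,1-q)$. With $p=d/(1-q+d)\le\frac12$,
\[
\Gamma'(d)=\phi(p)+(1-p)\phi'(p)>0\qquad(0<d<q).
\]
The derivative of this expression in $p$ is $(1-p)\phi''(p)<0$. So $\Gamma$ is strictly increasing and strictly concave.

\textbf{The best channel with a given $\tau$.} Let $\tau(T)=1-b$. We claim that
\begin{equation}\label{eq:Z}
d(T)\ge qb,\qquad H(S|Y)\ge\Gamma(qb),
\end{equation}
with equality in both for the Z-channel $T(1|0)=0$, $T(0|1)=b$.

Write $u=T(1|0)$ and $v=T(0|1)$. Then $d(T)\ge q(u+v)\ge qb$.

For the entropy, relabel the outputs so that $u+v=b$. The function $H(S|Y)$ is concave in $T$, so its minimum on this segment is at an endpoint. After subtracting $h(\epsilon)$, the endpoint values are $\Phi(qb,1-q)$ for $u=0$ and $\Phi(q,(1-q)b)$ for $v=0$. The two pairs of arguments have the same product. The first pair has the larger sum, by $(1-2q)(1-b)$.

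By symmetry, $\phi(p)=F(B)$ for a function $F$ of $B=2\sqrt{p(1-p)}$. For $s,t>0$,
\[
\Phi(s,t)=2\sqrt{st}\,\frac{F(B)}{B},\qquad B=\frac{2\sqrt{st}}{s+t}.
\]
Since $F(0)=0$, the claim follows if $F$ is convex. With $y=\sqrt{1-B^2}$ and $\rho=1-2\epsilon$,
\[
F'(B)=\rho\,\artanh(\rho y)\,\frac{\sqrt{1-y^2}}{y}.
\]
Using $\artanh z\ge z$,
\[
y\frac{d}{dy}\log F'=\frac{\rho y}{(1-\rho^2y^2)\artanh(\rho y)}-\frac1{1-y^2}\le0 .
\]
So $F'$ is nondecreasing in $B$, and \eqref{eq:Z} holds.

Consequently every channel in $\mathcal T(D,C)$ has $\tau\ge a$, and every Z-channel with $\tau\ge a$ belongs to $\mathcal T(D,C)$. Theorem~\ref{thm:one} gives~\eqref{eq:closed}.

\textbf{Limited seed.} By Appendix~\ref{app:one}, any scheme satisfies $\E\tau_U\ge a$ and $H(Z|U)\ge\E\,h(q\tau_U)$. Fix the law of $U$ and the value of $\E\tau_U$. Then $\E\,h(q\tau_U)$ is a continuous concave function of $(\tau_u)_u$ on a convex set that is compact in the product topology. Its minimum is attained at an extreme point, where at most one $\tau_u$ lies in $(0,1)$. Merging the seed values with $\tau_u=0$, and those with $\tau_u=1$, does not increase $H(U)$. This proves that \eqref{eq:limited} is a lower bound.

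Conversely, let $U$ have law $(p_0,p_1,p_2)$ and put $(\tau_0,\tau_1,\tau_2)=(0,1,x)$. The encoder sends $Z=0$ if $X=0$. If $X=1$, it sends $Z=1$ with probability $\tau_U$ and $Z=0$ otherwise. The decoder outputs $Z$. The induced channel is a Z-channel with $\tau\ge a$, and the rate is the objective in~\eqref{eq:limited}. The two special values follow by taking $U$ constant and $U\sim\mathrm{Bern}(a)$. \qed

\subsection{Proof of the Upper Bound in Theorem \ref{thm:block}}\label{app:ach}
We first prove a Lagrangian bound. The codebook is a variant of the Poisson functional representation~\cite{LE}. As in~\cite{FHAL}, the code lengths are read from the shared Poisson process. The new ingredient is the choice of its intensity.

\begin{lemma}\label{lem:poisson}
Let $T$ be positive and invertible, and let $T_n\to T$. There are schemes with
\begin{multline*}
H(Z|U)-\E\sum_{t=1}^n\imath_{T_n}(X_t;\hat X_t)\\
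\le\tfrac12\log(2\pi nV)-\gamma+o(1).
\end{multline*}
\end{lemma}

\begin{proof}
Let $Q_n$, $W_n$ and $\imath_n$ belong to $T_n$, and put $\bar\imath_n(y)=\sum_xW_n(x|y)\imath_n(x;y)$. Extend $\imath_n$ and $\bar\imath_n$ additively to sequences. Until the codebook is used, $(X^n,Y^n)$ is i.i.d.\ with law $P\times T_n$. With $N(\cdot)$ the vector of letter counts, define
\begin{gather*}
\xi_n=\frac{N(X^n)-nP}{\sqrt n},\qquad\upsilon_n=\frac{N(Y^n)-nQ_n}{\sqrt n},\\
\zeta_n=\frac{\imath_n(X^n;Y^n)-\bar\imath_n(Y^n)}{\sqrt n}.
\end{gather*}

\textbf{Step 1: A Gaussian identity.}
The triple converges in law to a centered Gaussian $(\xi,\upsilon,\zeta)$ with $\Var\zeta=V$. The covariance $\Sigma$ of $\upsilon$ is nonsingular on the space $\mathcal Z$ of vectors with zero sum. Both $\zeta_n$ and $\xi_n-W_n\upsilon_n$ have mean zero given $Y^n$. Hence
\[
\xi=W\upsilon+b\,\zeta+\xi',
\]
where $b\in\mathcal Z$ is constant and $\upsilon,\zeta,\xi'$ are independent. The matrix $W$ is invertible and maps $\mathcal Z$ onto itself, so $e=W^{-1}b\in\mathcal Z$.

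Fix $v>0$ and let $g$ be the density of $\mathcal N(0,v)$. Let $r$ be the density of
\[
\mathcal N\Bigl(0,\ \Sigma+\frac{V^2}{V+v}\,ee^{\mathsf T}\Bigr)
\]
with respect to $\mathcal N(0,\Sigma)$ on $\mathcal Z$. Then $r$ is continuous and bounded below by a positive constant.

Tilt the law of $(\upsilon,\zeta,\xi')$ by the probability density $\sqrt{2\pi(V+v)}\,r(\upsilon)g(\zeta)$. The three variables stay independent, centered and Gaussian. The variance of $\zeta$ falls by $V^2/(V+v)$, and the covariance of $W\upsilon$ rises by $bb^{\mathsf T}V^2/(V+v)$. So the law of $\xi$ is unchanged. This means that
\begin{equation}\label{eq:flat}
\E[r(\upsilon)g(\zeta)\,|\,\xi]=\frac1{\sqrt{2\pi(V+v)}}\quad\text{a.s.}
\end{equation}

For $M\ge1$ put $r_M=\min\{r,M\}$ and $g_M(z)=\max\{g(z),e^{-M-M|z|}\}$. Both functions are bounded and continuous. Moreover, $\log g_M$ is Lipschitz with some constant $L_M$, and $\int g_M\to1$ as $M\to\infty$. Fix $M$, and take $n$ so large that $\omega=L_M/\sqrt n<\frac12$.

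\textbf{Step 2: The scheme.}
The seed is a Poisson process of points $(y,\ell)\in\mathcal X^n\times\mathbb R$ with intensity
\[
Q_n^{\otimes n}(y)\,r_M(\upsilon_n(y))\,\frac{e^{\ell}}{\sqrt n}\,g_M\Bigl(\frac{\ell-\bar\imath_n(y)}{\sqrt n}\Bigr)\,d\ell .
\]
Given $x\in\mathcal X^n$, the encoder selects the point that minimizes $s=\ell-\imath_n(x;y)$ and sends its index $Z$. The decoder outputs the word $y$ of that point. Let $s^*$ be the minimum.

The sum $\sum e^{-\ell}$ over all points has mean $\E r_M(\upsilon_n)\int g_M$, and $\E r_M(\upsilon_n)\to\E r_M(\upsilon)\le1$. Gibbs' inequality given $U$, followed by Jensen's inequality, gives $H(Z|U)\le\E\ell_Z+\log\int g_M+o(1)$. That is,
\begin{equation}\label{eq:kraft}
H(Z|U)-\E\,\imath_n(X^n;\hat X^n)\le\E s^*+\log\textstyle\int g_M+o(1).
\end{equation}

\textbf{Step 3: The mean of $s^*$.}
Fix $x$. Since $Q_n^{\otimes n}(y)e^{\imath_n(x;y)}=T_n^{\otimes n}(y|x)$, the values $s$ form a Poisson process with density
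\[
\frac{e^s}{\sqrt n}\,\E\Bigl[r_M(\upsilon_n)\,g_M\Bigl(\zeta_n+\frac s{\sqrt n}\Bigr)\,\Big|\,X^n=x\Bigr].
\]
Put $A_n(x)=\E[r_M(\upsilon_n)g_M(\zeta_n)|X^n=x]$. The density is at least $e^{s-\omega|s|}A_n(x)/\sqrt n$. The cumulative intensity $\Lambda_x(s)$ is therefore finite, tends to infinity, and satisfies
\[
\Lambda_x(s)\ge\frac{A_n(x)\,e^{s-\omega|s|}}{(1+\omega)\sqrt n}.
\]
In particular the minimum exists, and $E_0=\Lambda_x(s^*)$ is a unit exponential variable. Hence $s^*-\omega|s^*|\le B_n$, where
\[
B_n=\log E_0+\tfrac12\log n-\log A_n(X^n)+\log(1+\omega).
\]
It follows that $s^*\le B_n+2\omega|B_n|$.

The variables $\log A_n(X^n)$ are bounded above. By Jensen's inequality they are at least a constant minus $L_M\E[|\zeta_n|\,|X^n]$. So they are bounded in $L^2$, and $\omega\,\E|B_n|\to0$.

Given $X^n=x$, the vector $(\upsilon_n,\zeta_n)$ is a normalized sum of independent bounded vectors. Its conditional mean is linear in $\xi_n(x)$, with convergent coefficients. Its conditional covariance converges whenever $\xi_n(x)$ stays bounded. By the Lindeberg theorem, along any sequence of words with $\xi_n(x)\to\xi_0$,
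\[
A_n(x)\to\E[r_M(\upsilon)g_M(\zeta)\,|\,\xi=\xi_0].
\]
Uniform integrability, $g_M\ge g$ and $\E\log E_0=-\gamma$ now give
\[
\E s^*\le\tfrac12\log n-\gamma-\E\log\E[r_M(\upsilon)g(\zeta)\,|\,\xi]+o(1).
\]

As $M\to\infty$, the last expectation increases to $-\frac12\log(2\pi(V+v))$ by~\eqref{eq:flat}. Monotone convergence applies because $r_1$ is bounded below and $\log g(\zeta)$ is integrable. Substituting in~\eqref{eq:kraft}, and letting $M\to\infty$ and $v\to0$ slowly with $n$, proves the lemma.
\end{proof}

It remains to obtain the per-letter channel $T$ exactly. Let $G_n(T')$ be the infimum of $H(Z|U)$ over schemes whose $n$ per-letter channels average to $T'$. Adding a uniform cyclic shift of the coordinates to the seed makes each per-letter channel equal to $T'$, at the same rate. Time sharing through the seed shows that $G_n$ is convex.

The strong functional representation lemma~\cite{LE} states that a channel with mutual information $J$ can be simulated with $H(Z|U)\le J+\log_2(J+1)+4$, in bits. Since also $G_n\ge nI$, we have $G_n/n\to I$ pointwise.

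We work in the affine space of stochastic matrices, where $T$ is an interior point. Let $\sigma_n$ be a subgradient of $G_n/n$ at $T$. Subgradients of pointwise convergent convex functions converge to the gradient of a differentiable limit~\cite[Thm.~24.5]{Rock}. So $\sigma_n\to\nabla I(T)$.

The second derivative of $I$ at $T$ in a direction $\dot T$ is
\[
\sum_{x,y}P(x)\frac{\dot T(y|x)^2}{T(y|x)}-\sum_y\frac{\bigl(\sum_xP(x)\dot T(y|x)\bigr)^2}{Q(y)} .
\]
By Cauchy--Schwarz it is nonnegative, and it vanishes only if $\dot T(y|x)=f(y)T(y|x)$ for some $f$. The rows of $\dot T$ sum to zero, so then $Tf=0$ and $f=0$. The Hessian is thus nonsingular. By the inverse function theorem there are $T_n\to T$ with $\nabla I(T_n)=\sigma_n$ for large $n$.

The tangent plane of $I$ at $T_n$ is
\[
J_n(T')=\sum_{x,y}P(x)T'(y|x)\,\imath_{T_n}(x;y).
\]
It has slope $\sigma_n$, and $J_n(T)\le I(T)$ by convexity. Let $T'_n$ be the average channel of the scheme in Lemma~\ref{lem:poisson}. The subgradient inequality gives
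\begin{align*}
G_n(T)&\le G_n(T'_n)-nJ_n(T'_n)+nJ_n(T)\\
&\le nI(T)+\tfrac12\log(2\pi nV)-\gamma+o(1).
\end{align*}
A scheme whose per-letter channels all equal $T$ meets $(D,C)$. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:block}}\label{app:conv}
Take schemes that meet $(D,C)$ with $H(Z|U)\le nR_n(D,C)+1/n$. As in~\cite[Thm.~1]{NNB}, move all private randomness into the seed. This leaves the law of $(X^n,\hat X^n)$ unchanged. It makes $Y^n:=\hat X^n$ a function of $(X^n,U)$, with $H(Y^n|U)$ at most the original $H(Z|U)$.

\textbf{Step 1: The per-letter channels.}
Let $T_t$ be the channel from $X_t$ to $Y_t$. The constraints and Definition~\ref{def:reg} give
\begin{equation}\label{eq:chain}
nI(T)\le\sum_tL(T_t)\le\sum_tI(T_t)\le H(Y^n|U).
\end{equation}
Hence $R_n\ge I(T)$ for all $n$, and Appendix~\ref{app:ach} gives $R^{(\infty)}=I(T)$. It also shows that the two ends of~\eqref{eq:chain} differ by $O(\log n)$.

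The function $L$ is continuous on a compact set, and its only minimizers are relabelings of $T$. So there is a set $\mathcal G$ of $n-o(n)$ coordinates on which, after relabeling each $Y_t$, we have $\max_{t\in\mathcal G}\|T_t-T\|\to0$. Relabeling changes neither $H(Y^n|U)$ nor $I(T_t)$, and we use no other constraint below.

Let $W_t$ be the backward channel of $T_t$. For an output word $y$ of positive probability, put
\[
W_y=\prod_tW_t(\cdot|y_t),\qquad J_y(x)=\log\frac{W_y(x)}{P^{\otimes n}(x)} .
\]
Let $A$ be the set of source words mapped to $y$ under seed $u$, and let $a=P^{\otimes n}(A)>0$. Define
\[
\mathcal D(u,y)=-\log a-\E[J_y(X^n)\,|\,X^n\in A].
\]
This is the relative entropy of $P^{\otimes n}(\cdot|A)$ with respect to $W_y$. Averaging,
\begin{equation}\label{eq:avg}
\E\,\mathcal D(U,Y^n)=H(Y^n|U)-\sum_tI(T_t)=O(\log n).
\end{equation}

\textbf{Step 2: The output type converges to $Q$.}
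Fix a letter $x$ and put $\Xi=\sum_t(\mathbf 1\{X_t=x\}-W_t(x|y_t))$. Under $W_y$, Hoeffding's lemma gives $\E e^{|\Xi|/\sqrt n}\le2e^{1/8}$. The Donsker--Varadhan inequality then gives
\[
\E\bigl[|\Xi|\,\big|\,u,y\bigr]\le\sqrt n\,\bigl(\mathcal D(u,y)+1\bigr).
\]
By~\eqref{eq:avg}, $\E|\Xi|=o(n)$. The type of $X^n$ tends to $P$, and $W_t\to W$ uniformly on $\mathcal G$. Thus $W\,N(Y^n)/n\to P$ in probability. Since $W$ is invertible, $N(Y^n)/n\to Q$ in probability.

\textbf{Step 3: A bound for one cell.}
The following is a form of the change-of-measure inequality in~\cite[Lemma~2]{Fan}. Put $\psi(z)=z^+e^{-z}$ and
\[
B_y=\sup_{s\in\mathbb R}\E_{W_y}\psi(J_y-s).
\]
For every $s$,
\[
a\bigl(\E[J_y|A]-s\bigr)\le\E_{P^{\otimes n}}(J_y-s)^+\le e^{-s}B_y .
\]
Taking $s=\log(B_y/a)$ yields
\begin{equation}\label{eq:cell}
\mathcal D(u,y)\ge-1-\log B_y .
\end{equation}

\textbf{Step 4: The size of $B_y$.}
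We use Esseen's Fourier method~\cite{Esseen}, keeping track of the constant. The function $\psi$ is continuous, and its Fourier transform has modulus $1/(1+\theta^2)$. Under $W_y$, the variable $J_y$ is a sum of independent terms. For $t\in\mathcal G$ and letters $x,x'$, write
\begin{align*}
w&=W_t(x|y_t)W_t(x'|y_t),\\
b&=\imath_{T_t}(x;y_t)-\imath_{T_t}(x';y_t).
\end{align*}
The characteristic function of the $t$th term has squared modulus $1-2\sum_{x,x'}w\sin^2(\theta b/2)$. Bounding the factors outside $\mathcal G$ by one, Fourier inversion gives
\begin{equation}\label{eq:four}
B_y\le\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\Psi(\theta)}}{1+\theta^2}\,d\theta,
\end{equation}
where
\[
\Psi(\theta)=\sum_{t\in\mathcal G}\sum_{x,x'}w\sin^2(\theta b/2).
\]

No column of $T$ is constant. So for some $c>0$ and all large $n$, each $t\in\mathcal G$ contributes a term with $w\ge c$ and $c\le|b|\le1/c$. Call its frequency $b_t$. For any interval $\mathcal I$ of length one, H\"older's inequality gives
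\begin{equation}\label{eq:holder}
\int_{\mathcal I}e^{-\Psi}\le\max_{t\in\mathcal G}\int_{\mathcal I}e^{-c|\mathcal G|\sin^2(\theta b_t/2)}\,d\theta=O(n^{-1/2}),
\end{equation}
uniformly in $\mathcal I$ and $y$. In particular, $\sqrt nB_y$ is bounded above uniformly in $y$.

Now take any sequence of words $y$ whose types tend to $Q$. Then $\Psi/n$ converges uniformly on compact sets to a continuous nonnegative function. Its zero set $\mathcal N$ is $\{0\}$ if $\eta=0$, and $(2\pi/\eta)\mathbb Z$ otherwise. Fix a large $\theta_1$ and a small $\varrho>0$, and split the integral in~\eqref{eq:four} into three parts.

The range $|\theta|>\theta_1$ contributes $O(1/(\theta_1\sqrt n))$, by~\eqref{eq:holder}.

On the part of $[-\theta_1,\theta_1]$ at distance at least $\varrho$ from $\mathcal N$, the integrand is exponentially small in $n$.

Within $\varrho$ of a point $\theta_0\in\mathcal N$, each $\theta b/2$ lies within $O(\varrho)+o(1)$ of a multiple $\pi k$ of $\pi$. Here $k$ depends on the term and on $\theta_0$, but not on $\theta$. Hence
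\[
\Psi(\theta)\ge\bigl(1-O(\varrho)-o(1)\bigr)\sum w\,(\theta b/2-\pi k)^2 .
\]
The sum is a nonnegative quadratic in $\theta$, with leading coefficient $\sum wb^2/4=n(V+o(1))/2$. So this neighborhood contributes at most
\[
\frac{1+O(\varrho)+o(1)}{(1+\theta_0^2)\sqrt{2\pi nV}}
\]
to the right side of~\eqref{eq:four}.

Let $n\to\infty$, then $\varrho\to0$, and then $\theta_1\to\infty$. We obtain
\[
\limsup_{n\to\infty}\sqrt{2\pi nV}\,B_y\le\sum_{\theta_0\in\mathcal N}\frac1{1+\theta_0^2}=e^{\kappa-1}.
\]
For $\eta>0$, the last equality is the identity
\[
\sum_{k\in\mathbb Z}\frac1{1+(2\pi k/\eta)^2}=\frac\eta2\coth\frac\eta2 .
\]

\textbf{Step 5: Averaging.}
Step 2 and the uniform upper bound on $\sqrt nB_y$ now give
\[
\E\log B_{Y^n}\le\kappa-1-\tfrac12\log(2\pi nV)+o(1).
\]
Together with \eqref{eq:chain}, \eqref{eq:avg} and \eqref{eq:cell}, this shows that
\[
H(Y^n|U)\ge nI(T)+\tfrac12\log(2\pi nV)-\kappa-o(1),
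\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:bern}}\label{app:bern}
Let $T$ be the channel whose backward channel $W$ is binary symmetric with crossover probability $\delta$. Its output law has $Q(1)=(q-\delta)/(1-2\delta)\in(0,1)$. So $T$ is positive and invertible. Also $d(T)=\delta\le D$ and $H(S|Y)=h(\epsilon*\delta)\le C$. We check the second condition of Definition~\ref{def:reg}.

\textbf{Case 1: $\delta=D$.}
We argue for any alphabet size $m$, which also covers the example in Section~\ref{sec:block}. Let $W(x|y)$ equal $1-D$ for $x=y$ and $D/(m-1)$ otherwise. If $0<D<(m-1)\min_xP(x)$, then $W$ is invertible and $Q=W^{-1}P$ is positive. Take $\beta_k=0$ and $\alpha=\log\frac{(m-1)(1-D)}{D}>0$. For any channel $T'$, with backward channel $W'$ and output $Y$,
\[
L(T')=I(T)+\E\,D_{\mathrm{KL}}\bigl(W'(\cdot|Y)\,\|\,W(\cdot|Y)\bigr).
\]
The last term vanishes only if $W'=W$ on the support of $Y$. This forces the output law to be $Q$, so $T'=T$.

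\textbf{Case 2: $\delta<D$.}
Now $C=h(\epsilon*\delta)$. Let $f(z)=h(\epsilon*h^{-1}(z))$ be the function in Mrs.~Gerber's lemma~\cite{WZ}. We need its strict convexity. With $y=1-2h^{-1}(z)$ and $\rho=1-2\epsilon\in(0,1)$,
\[
f'(z)=\rho\,\frac{\artanh(\rho y)}{\artanh y}>0 .
\]
At $y=\tanh s$ we have $y\frac{d}{dy}\log\artanh y=\sinh(2s)/(2s)$, which is strictly increasing. Hence $f'$ is strictly decreasing in $y$, and so strictly increasing in $z$.

Take $\alpha=0$ and $\beta=1/f'(h(\delta))$. For any $T'$, the tangent of $f$ at $h(\delta)$ gives
\begin{align*}
H(S|Y)&=\E f\bigl(h(W'(1|Y))\bigr)\\
&\ge C+\bigl(H(X|Y)-h(\delta)\bigr)/\beta .
\end{align*}
This says that $L(T')\ge h(q)-h(\delta)=I(T)$. Equality requires every posterior $W'(1|y)$ to lie in $\{\delta,1-\delta\}$. Since $\delta<q<1-\delta$, both values must occur. So $T'$ is $T$ up to exchanging the outputs.

Thus $(D,C)$ is regular, and Theorem~\ref{thm:block} applies. Finally,
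\begin{align*}
\imath_T(0;0)-\imath_T(1;0)&=\lambda-\mu,\\
\imath_T(1;1)-\imath_T(0;1)&=\lambda+\mu .
\end{align*}
These give the stated $\eta$, and
\[
V=\delta(1-\delta)\bigl[Q(0)(\lambda-\mu)^2+Q(1)(\lambda+\mu)^2\bigr].
\]
Substituting $Q(0)-Q(1)=(1-2q)/(1-2\delta)$ completes the proof. \qed

\end{document}
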